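# Explicit Matrices over Cyclotomic Fields That Keep Almost Full Rank under Two Alterations per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

*Saraf and Yekhanin asked for an explicit $n\times n$ matrix that cannot be brought down to rank $0.99n$ by changing one entry in each row. The untouched minor argument cannot certify a rank above $n/2$ here. We meet their challenge in characteristic zero. For every fixed $\epsilon>0$ and all large $n$ we construct, in deterministic polynomial time, a real matrix with entries in a cyclotomic field of degree $O(\log^2 n)$ that has the following properties.*

- *Its rank is at least $(1-\epsilon)n$ after any two entries in each row are replaced by arbitrary complex numbers. With a field of degree $n^{o(1)}$ the bound becomes $n-o(n)$.*
- *For any constant $d$ fixed in advance, the bound $(1-\epsilon)n$ also holds for $d$ alterations per row, provided that the altered positions form a bipartite graph whose girth exceeds a constant depending on $\epsilon$ and $d$.*

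*The proof uses the Galois conjugates of the matrix. It does not give a matrix with rational entries, or a construction over finite fields.*

## 1 Introduction

A matrix is rigid if its rank remains large whenever a few entries in each row are changed. Valiant [22] introduced the notion to prove lower bounds for linear circuits. The classical explicit bounds [8, 20] come from the untouched minor argument, which locates a submatrix of high rank that the alterations have missed.

This argument is weak even against one alteration per row: if the diagonal is altered, then an untouched square submatrix has at most $n/2$ rows. Saraf and Yekhanin [18, Section 6] proposed reaching rank $0.99n$, with one alteration per row, as a concrete test for new methods. The regime of almost full rank was later considered by Golovnev, Kulikov and Williams [11], who showed that over $\mathbb F_2$ it bears on circuits of unrestricted depth.

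Several constructions go beyond untouched minors in other ways. Lokam [13] and Kumar et al. [12] obtain very rigid matrices over number fields of at least exponential degree. Other constructions use randomness [10] or an NP oracle [5]. Recently Alman [2] and Zhou and Li [23] improved the explicit bounds over finite fields, for ranks up to about $\sqrt n$, and Tomar [21] proved new lower bounds for linear circuits computing Kronecker powers. The most studied candidates, however, fail the test of [18]. The Walsh–Hadamard matrix has an eigenspace of dimension $n/2$, and the Fourier matrix has one of dimension at least $n/4$, so altering the diagonal costs them a constant fraction of their rank. To our knowledge, no polynomial time construction passing the test was known over any field.

In this paper we give such a construction in characteristic zero. For every $\epsilon>0$ our matrix keeps rank $(1-\epsilon)n$ over $\mathbb C$, and it tolerates two alterations per row (Theorem 8). It has the form

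$$A=\sum_{a}\frac{A_a}{\left(2\sin(\pi a/p)\right)^{2m}},$$

where $p=O_\epsilon(\log^2 n)$ is a prime, $m=O_\epsilon(\log p)$, and the $A_a$ are $0/1$ matrices with a bounded number of ones in each row. Every entry is specified exactly by polylogarithmically many bits, and lies in a field of degree below $p$. For comparison, the Fourier matrix of prime order $n$ needs a field of degree $n-1$.

The challenge in [18] does not name a field, although that paper works over finite fields. We stress that the finite field case, and the case of rational entries, remain open.

### 1.1 More alterations per row

The altered positions form a bipartite graph between the rows and the columns. With two alterations per row we assume nothing about this graph. With any larger constant number of alterations per row we get the same rank bound if the graph has no short cycles (Theorem 9). The new values are again arbitrary complex numbers, of any magnitude.

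### 1.2 Technique

An automorphism of $\mathbb C$ preserves rank, and it preserves the positions of the alterations. We may therefore look at these positions first, and then decide which conjugate of $A$ to analyze. Each $A_a$ is close to a multiple of some conjugate. The $A_a$ are pseudorandom placements of one expander of high girth, and one of them forms very few short cycles with the altered positions.

In the absence of such cycles, the low moments of the singular values hardly change when we flip signs in $A_a$ and leave the alterations as they are. Some choice of signs gives a large determinant, and hence few small singular values. The moments carry this conclusion back to the original signs. This step needs bounded entries, while the alterations may be huge. We deal with them by a Gaussian elimination that only ever combines boundedly many columns.

Several ingredients have precedents. Controlling small singular values through a determinant and local moments is the idea of Lück's approximation theorem [15], which was combined with Galois conjugation in [7]. Determinants with random signs are due to Godsil and Gutman [9]. Conjugates of roots of unity of very large order are used for lower bounds in [12, 17]. The observation that a fixed sparse graph fits badly with most members of a small family of permutations appears, e.g., in [1]. Short cycles were linked to rigidity in [6], and diagonal scaling was used for rank bounds in [4].

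### 1.3 Organization

Section 3 describes the matrix. Section 4 proves the main result, on two alterations per row. Section 5 treats more alterations without short cycles.

## 2 Notation

- $\|M\|$ is the operator norm of $M$, $M^*$ is its conjugate transpose, and $\mathrm{col}(M)$ is its column space. Ranks and dimensions are over $\mathbb C$.
- If all entries of $M$ have modulus at most one, and $M$ has at most $a$ nonzero entries per row and $b$ per column, then $\|M\|\le\sqrt{ab}$. We use this without comment.
- The columns of an $n\times n$ matrix are indexed by *inputs* and its rows by *outputs*. These are two disjoint copies of $[n]$, and together they form the $2n$ *terminals*. The nonzero entries of the matrix define a bipartite graph on the terminals.
- $L(A)=\{(\mathbf x,A\mathbf x):\mathbf x\in\mathbb C^n\}$. Its coordinates are indexed by the terminals.
- For a prime $p$ we write $\zeta=e^{2\pi i/p}$. An element of $\mathbb Q(\zeta)$ is given by its rational coordinates in the basis $1,\zeta,\dots,\zeta^{p-2}$, written in binary.

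## 3 A matrix with many pseudorandom conjugates

We rely on two known constructions.

**Lemma 1 ([14])** *Let $D-1\ge 2^{15}$ be a prime congruent to $1$ modulo $4$, and let $N_0\ge D^{30}$. In time $\mathrm{poly}(N_0)$ one can construct a $D$-regular bipartite graph with $N\in[N_0,16N_0]$ vertices on each side and girth at least $\frac23\log_D N_0$, whose biadjacency matrix has second singular value at most $2\sqrt D$.*

To get this form, take the Ramanujan graph $X^{D-1,u}$ of [14] for a prime $u\equiv1\pmod 4$ between $(4N_0)^{1/3}$ and twice that number. If it is not bipartite, pass to its bipartite double cover.

**Lemma 2 ([16, 3])** *Let $Q$ be a power of two and $\ell$ a positive integer. There is a multi-set $\Omega$ of at most $Q^{O(\ell)}\log^2 n$ functions from the terminals to $[Q]$, constructible in time $\mathrm{poly}(n,|\Omega|)$, with the following property. For every $j\le\ell$, a random $f\in\Omega$ takes prescribed values on $j$ prescribed distinct terminals with probability at most $2Q^{-j}$.*

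**Parameters.** Fix $0<\epsilon\le1/2$ and an integer $d\ge2$. Let $\delta$ be the largest power of $1/2$ that is at most $\epsilon/25$. Let $D-1$ be a prime congruent to $1$ modulo $4$ between $2^{15}\delta^{-4}$ and $2^{16}\delta^{-4}$. Put

$$T=\frac{2d}{\delta},\qquad \Lambda=2T(D+1),\qquad g=\frac{\Lambda^{2+2/\delta}}{\delta},\qquad \ell=(g+1)(T+2),\qquad R=D+2T. \tag{1}$$

Let $Q$ be the least power of two with $Q\ge16R^{2\ell}/\delta$, and let $q=\delta Q$. None of these numbers depends on $n$. We have $\ell=(d/\epsilon)^{O(1/\epsilon)}$, and we assume $n\ge\max(Q,D^{30\ell})$.

Let $G$ be the graph of Lemma 1 with $N_0=2n/\delta$. Its girth exceeds $\ell$. By the expander mixing lemma, if sets $I,J$ on opposite sides of $G$ span no edge, then

$$\sqrt{|I||J|}\le 2N/\sqrt D<\delta n.$$

**Placing the terminals.** Split the inputs into $\lceil n/q\rceil$ blocks of size at most $q$. Give each block its own *window* of $Q$ vertices on the first side of $G$. Disjoint windows exist because $\lceil n/q\rceil Q\le N_0$. Do the same for the outputs, on the second side.

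A function $f\in\Omega$ gives each terminal $v$ a *position*, namely vertex number $f(v)$ in the window of its block. A terminal *collides* if another terminal has the same position. Define a $0/1$ matrix $A_f$ by setting $A_f(i,j)=1$ when neither output $i$ nor input $j$ collides and their positions are adjacent in $G$. The graph of $A_f$ has degrees at most $D$ and no cycle of length at most $\ell$. Moreover,

$$\text{any two sets of at least }\delta n\text{ non-colliding terminals, on opposite sides, span an edge of }A_f. \tag{2}$$

Now let $\Gamma$ be any simple graph on the terminals. Call its edges *red* and the edges of $A_f$ *blue*. A red and a blue edge with the same ends count as distinct, and form a cycle of length two. We call a terminal *spoiled* if it collides, or if some closed walk of length at most $\ell$ starting at it uses a blue edge an odd number of times.

**Lemma 3** *For every graph $\Gamma$ on the terminals with degrees at most $2T$, there is an $f\in\Omega$ for which at most $5\delta n$ terminals are spoiled.*

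**Proof:** Pick $f\in\Omega$ at random. A given terminal collides with probability at most $q\cdot Q\cdot2Q^{-2}=2\delta$. So the expected number of colliding terminals is at most $4\delta n$.

Suppose that a closed walk of length at most $\ell$ uses a blue edge an odd number of times. The edges that it uses an odd number of times form a graph with even degrees, which splits into cycles. One of these cycles has a blue edge. It also has a red edge, since there are no short blue cycles. We can therefore write it as $v_0,v_1,\dots,v_h=v_0$, where $h\le\ell$, the first edge is red, and the last edge is blue.

We bound the expected number of such cycles. Fix the sequence of colors. Say that it has $r$ red edges and $s$ blue edges, and that the blue edges form $t$ maximal paths. These paths contain $s+t$ distinct terminals. We list the possible cycles, together with the positions of these $s+t$ terminals, by walking from $v_0$:

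- There are $2n$ choices for $v_0$, and at most $2T$ choices for each red edge.
- There are $Q$ choices for the position at the start of each blue path.
- For each blue edge there are at most $D$ choices for the next position, and then at most $q$ choices for a terminal whose window contains it. On the last edge the terminal must be $v_0$, so this factor $q$ is absent.

By Lemma 2, each item on the list occurs with probability at most $2Q^{-s-t}$. The expected number of cycles with the given colors is thus at most

$$2n(2T)^rQ^tD^sq^{s-1}\cdot2Q^{-s-t}\le 4n(2T)^rD^s/Q.$$

Summing over all lengths and colors gives at most $8nR^\ell/Q$. The walk that produced the cycle starts within distance $\ell$ of $v_0$, and at most $2R^\ell$ terminals are that close. So the expected number of terminals spoiled by walks is at most $16nR^{2\ell}/Q\le\delta n$. ■

**The matrix.** Write $\Omega=\{f_1,\dots,f_{|\Omega|}\}$. Let $p$ be the least prime above $2|\Omega|+3$, and let $m=\lceil\log_2(pg)\rceil$. Define

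$$A=\sum_{a=1}^{|\Omega|}\left(2-\zeta^a-\zeta^{-a}\right)^{-m}A_{f_a}. \tag{3}$$

This matrix is real, since $2-\zeta^a-\zeta^{-a}=4\sin^2(\pi a/p)$. By Lemma 2 there is a number

$$C(\epsilon,d)=\exp\left((d/\epsilon)^{O(1/\epsilon)}\right)$$

such that $p\le C(\epsilon,d)\log^2n$, and such that our assumption on $n$ holds whenever $n\ge C(\epsilon,d)$. For these $n$ the whole construction takes time $\mathrm{poly}(n)$, with an exponent independent of $\epsilon$ and $d$.

**Lemma 4** *For every $f\in\Omega$ there are a field automorphism $\sigma$ of $\mathbb C$ and a real $\theta>0$ such that*

$$\sigma(A)=\theta\,(A_f+E),\qquad \|E\|\le D/g.$$

**Proof:** Let $f=f_a$. Take the automorphism of $\mathbb Q(\zeta)$ that sends $\zeta^a$ to $\zeta$, and extend it to $\mathbb C$. It sends the coefficient of $A_{f_a}$ to $\theta=(4\sin^2(\pi/p))^{-m}$.

For $b\ne a$ it sends the coefficient of $A_{f_b}$ to $(4\sin^2(\pi u/p))^{-m}$, where $u\equiv b/a\pmod p$. Since $1\le a,b<p/2$, we have $u\not\equiv0,\pm1$. Hence

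$$\sin^2(\pi u/p)\ge\sin^2(2\pi/p)\ge2\sin^2(\pi/p),$$

and this coefficient is at most $2^{-m}\theta$. As $\|A_{f_b}\|\le D$, we get $\|E\|\le p2^{-m}D\le D/g$. ■

## 4 Two alterations per row leave almost full rank

We now prove the main result, first in a more general form (Theorem 7). We need two more lemmas. The first one transfers information from a matrix with a large determinant to a matrix with similar moments. The parameters are still those of (1).

**Lemma 5** *Let $M$ and $M'$ be complex matrices with $k\le n$ columns and norm at most $\Lambda$, such that $\det(M'^*M')\ge1$. Suppose that for all but $\beta$ indices $c\in[k]$,*

$$(M^*M)^j(c,c)=(M'^*M')^j(c,c)\qquad\text{for all }j\le g.$$

*Then $\dim\mathrm{Ker}(M+F)\le4\delta n+2\beta$ for every matrix $F$ with $\|F\|\le\Lambda/\sqrt{2g}$.*

**Proof:** Let $W=(I-M^*M/\Lambda^2)^g$, and define $W'$ from $M'$ in the same way. The eigenvalues and the diagonal entries of both matrices lie in $[0,1]$. All but $\beta$ of their diagonal entries agree, so $\mathrm{tr}\,W\le\mathrm{tr}\,W'+\beta$.

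Let $t$ be the number of eigenvalues of $M'^*M'$ that are at most $\Lambda^{-2/\delta}$. Then

$$1\le\det(M'^*M')\le\Lambda^{-2t/\delta}\Lambda^{2n},$$

so $t\le\delta n$. Every other eigenvalue contributes at most $\exp(-g\Lambda^{-2-2/\delta})=e^{-1/\delta}\le\delta$ to $\mathrm{tr}\,W'$. Thus $\mathrm{tr}\,W\le2\delta n+\beta$.

Let $\kappa=\dim\mathrm{Ker}(M+F)$. On this kernel $\|M\mathbf x\|\le\|F\|\|\mathbf x\|$. By the min-max principle, $M^*M$ has at least $\kappa$ eigenvalues that are at most $\Lambda^2/(2g)$. Each of them contributes at least $(1-1/(2g))^g\ge1/2$ to $\mathrm{tr}\,W$. Hence $\kappa\le2\,\mathrm{tr}\,W$. ■

The second lemma removes large entries. Let $B$ be a matrix whose rows are indexed by the terminals, with at most two nonzero entries in each row. Define the graph $\Gamma(B)$ by joining two terminals whenever some column of $B$ with at most $T$ nonzero entries is nonzero at both. This graph has degrees at most $2T$, and it depends only on the zero pattern of $B$.

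**Lemma 6** *For every such $B$ there is a matrix $Z$ with columns $\mathbf z_1,\dots,\mathbf z_k\in\mathrm{col}(B)$, and there are distinct terminals $e_1,\dots,e_k$, called pivots, such that:*

1. *$k\ge\mathrm{rk}(B)-\delta n$;*
2. *$\mathbf z_c(e_c)=1$, and $\mathbf z_{c'}(e_c)=0$ for $c'>c$;*
3. *any two terminals in the support of one column $\mathbf z_c$ are at distance less than $T$ in $\Gamma(B)$;*
4. *$\|Z\|\le2T$.*

**Proof:** We maintain a collection of *active* vectors. Each active vector owns a set of columns of $B$, its *cluster*, and is a linear combination of these columns. The clusters of active vectors are disjoint. It follows that at most two active vectors are nonzero at any terminal. The *weight* of a cluster is the total number of nonzero entries in its columns.

Initially the active vectors are the nonzero columns of $B$, with singleton clusters. While an active vector $\mathbf u$ remains, remove it from the collection and do the following.

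- If $\mathbf u=0$, do nothing more.
- Otherwise, if its cluster has weight above $T$, *discard* it.
- Otherwise, let $e$ be a terminal maximizing $|\mathbf u(e)|$, and append $\mathbf z=\mathbf u/\mathbf u(e)$ to $Z$, with pivot $e$. At most one remaining active vector $\mathbf v$ is nonzero at $e$. If there is one, replace it by $\mathbf v-\mathbf v(e)\mathbf z$, and add the cluster of $\mathbf u$ to its cluster.

The active, appended and discarded vectors together always span $\mathrm{col}(B)$. The clusters of discarded vectors are disjoint, and $B$ has at most $4n$ nonzero entries. So at most $4n/T\le\delta n$ vectors are discarded, which gives item 1. Once $e$ has become a pivot, all active vectors vanish at $e$ from then on. This gives item 2.

Two clusters merge only if each has a column that is nonzero at the current pivot. So the columns of a cluster are connected through shared terminals. If the cluster has weight at most $T$, the union of the supports of its columns is therefore a connected set of at most $T$ vertices of $\Gamma(B)$. This gives item 3.

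The entries of $Z$ have modulus at most one, and each column has at most $T$ nonzero entries. Fix a column of $B$, and consider the clusters of appended vectors that contain it. They form a strictly increasing chain of sets of size at most $T$, so there are at most $T$ of them. Hence each row of $Z$ has at most $2T$ nonzero entries, which gives item 4. ■

**Theorem 7** *Let $n\ge C(\epsilon,d)$ and let $A$ be the matrix (3). Let $B$ be a complex matrix with $2n$ rows and at most $n$ columns, having at most two nonzero entries in each row. Then*

$$\dim\left(\mathrm{col}(B)\cap L(A)\right)\le\epsilon n.$$

**Proof:** Apply Lemma 3 to $\Gamma(B)$ to choose $f$, and then Lemma 4 to get $\sigma$, $\theta$ and $E$. Let $B'$ be $\sigma(B)$ with its output rows divided by $\theta$. Automorphisms preserve zero patterns and dimensions. So $\Gamma(B')=\Gamma(B)$, and it suffices to bound

$$\kappa=\dim\left(\mathrm{col}(B')\cap L(A_f+E)\right).$$

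*Matching the pivots.* Apply Lemma 6 to $B'$. The columns of $Z$ are independent, so there are at most $n$ pivots. Hence the outputs that are not pivots are at least as numerous as the inputs that are pivots. Let $\mu$ be a maximal blue matching between these two sets.

Fewer than $6\delta n$ pivot inputs are left unmatched. Otherwise both sets would have at least $6\delta n$ unmatched terminals, at least $\delta n$ of them non-colliding, and (2) would extend $\mu$. Delete from $Z$ the columns whose pivots are unmatched inputs.

From now on $Z$ denotes the remaining matrix, $k$ its number of columns, and $P$ its set of pivots. Items 2–4 of Lemma 6 still hold, and $\mathrm{col}(Z)$ has codimension at most $7\delta n$ in $\mathrm{col}(B')$. Let $X$ consist of the input rows of $Z$, and put

$$H=[\,-A_f\mid I\,],\qquad M=HZ.$$

A vector $Z\mathbf y$ lies in $L(A_f+E)$ exactly when $(M-EX)\mathbf y=0$. Therefore

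$$\kappa\le7\delta n+\dim\mathrm{Ker}(M-EX). \tag{4}$$

*A signing with a large determinant.* Let $\mathbf s$ assign a sign to each blue edge. Let $H_{\mathbf s}$ be obtained from $H$ by multiplying the entries of $A_f$ by these signs, and let $M_{\mathbf s}=H_{\mathbf s}Z$. Then $\|M_{\mathbf s}\|\le(D+1)\cdot2T=\Lambda$ for every $\mathbf s$.

Let $J$ consist of the pivot outputs and the outputs covered by $\mu$. Then $|J|=k$. By the Cauchy–Binet formula,

$$\det M_{\mathbf s}[J,\cdot]=\sum_{|P'|=k}\det H_{\mathbf s}[J,P']\cdot\det Z[P',\cdot].$$

A nonzero term of $\det H_{\mathbf s}[J,P']$ sends each output in $J$ either to itself or along a blue edge to an input. The set of blue edges used determines both the term and $P'$. So the sum is a multilinear polynomial in $\mathbf s$. The monomial whose edges are those of $\mu$ comes from $P'=P$, and its coefficient is $\pm\det Z[P,\cdot]=\pm1$.

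By Parseval's identity, the average of $|\det M_{\mathbf s}[J,\cdot]|^2$ over all $\mathbf s$ is at least one. Fix an $\mathbf s$ for which it is at least one, and let $M'=M_{\mathbf s}$. The Cauchy–Binet formula now gives $\det(M'^*M')\ge1$.

*The moments do not see the signs.* Let $1\le j\le g$. The entry $(M_{\mathbf s}^*M_{\mathbf s})^j(c,c)$ is a sum of terms

$$\prod_{t=1}^{j}\overline{Z(v_t,c_{t-1})}\;H_{\mathbf s}(i_t,v_t)\,H_{\mathbf s}(i_t,w_t)\,Z(w_t,c_t),\qquad c_0=c_j=c.$$

Consider a nonzero term. Its factors from $H_{\mathbf s}$ describe walks from $v_t$ through $i_t$ to $w_t$, each made of at most two blue edges. By item 3 of Lemma 6, red paths of length less than $T$ join $e_c$ to $v_1$, each $w_t$ to $v_{t+1}$, and $w_j$ to $e_c$. Together they form a closed walk from $e_c$ of length at most $2j+(j+1)T\le\ell$.

Each sign occurs in the term as often as the walk uses its edge. If $e_c$ is not spoiled, all these multiplicities are even, and the term does not depend on $\mathbf s$. The pivots are distinct, so Lemma 5 applies to $M$ and $M'$ with $\beta\le5\delta n$.

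Finally, $\|EX\|\le2TD/g\le\Lambda/\sqrt{2g}$. Lemma 5 gives $\dim\mathrm{Ker}(M-EX)\le14\delta n$, and (4) gives $\kappa\le21\delta n\le\epsilon n$. ■

### 4.1 Rigidity

**Theorem 8** *For every rational $0<\epsilon\le1/2$ there is a number $C=\exp\left((1/\epsilon)^{O(1/\epsilon)}\right)$ such that the following holds for all $n\ge C$. In deterministic time $\mathrm{poly}(n)$ one can construct a prime $p\le C\log^2n$ and a real $n\times n$ matrix $A$ with entries in $\mathbb Q(e^{2\pi i/p})$, such that*

$$\mathrm{rk}(A+S)\ge(1-\epsilon)n$$

*for every $S\in\mathbb C^{n\times n}$ with at most two nonzero entries in each row.*

**Proof:** Take the matrix (3) with $d=2$. Let $B$ have the identity matrix in its input rows and $-S$ in its output rows. Then

$$\mathrm{col}(B)\cap L(A)=\{(\mathbf x,A\mathbf x):(A+S)\mathbf x=0\}.$$

By Theorem 7 this space has dimension at most $\epsilon n$. ■

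Any $\epsilon<0.01$ meets the challenge of [18] over $\mathbb C$, and hence over $\mathbb R$ and over the field generated by the entries. We may also take $\epsilon=1/\lceil\sqrt{\log\log n}\,\rceil$. Then $C=n^{o(1)}$, and for large $n$ we get, still in polynomial time, a matrix over a field of degree $n^{o(1)}$ that keeps rank $n-n/\sqrt{\log\log n}$.

## 5 Alterations without short cycles

Lemma 6 is specific to two entries per row. When the altered positions contain no short cycle, we can replace it by a scaling of the rows and columns, and then $d$ may be any constant.

**Theorem 9** *Let $0<\epsilon\le1/2$, $d\ge2$ and $n\ge C(\epsilon,d)$, and let $A$ be the matrix (3). Let $S\in\mathbb C^{n\times n}$ have at most $d$ nonzero entries in each row. Suppose that the graph of $S$ has no cycle of length at most $\ell$, where $\ell=(d/\epsilon)^{O(1/\epsilon)}$ is given by (1). Then $\mathrm{rk}(A+S)\ge(1-\epsilon)n$.*

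**Proof:** Call an input *heavy* if its column in $S$ has more than $T$ nonzero entries. At most $dn/T\le\delta n$ inputs are heavy. Let $\Gamma$ be the graph of $S$ without the edges at heavy inputs. Its degrees are at most $T$. Choose $f$ by Lemma 3, and $\sigma,\theta,E$ by Lemma 4. The matrix $S'=\sigma(S)/\theta$ has the same zero pattern as $S$, and

$$\mathrm{rk}(A+S)=\mathrm{rk}(A_f+S'+E).$$

Each side has at least $n-6\delta n$ terminals that are neither spoiled nor heavy. By (2), a maximal blue matching among these terminals has size $k\ge n-7\delta n$. Let $M_0$ and $E_0$ be the $k\times k$ submatrices of $A_f+S'$ and $E$ on the matched terminals.

These terminals carry no cycle of length at most $\ell$. A red cycle is excluded by assumption, and a cycle with a blue edge would spoil its vertices. In particular no red edge is parallel to a blue one, so every blue entry of $M_0$ equals one. Thus the graph of $M_0$ has a perfect matching.

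Give each edge of this graph the weight $\log|M_0(i,j)|$, and take a perfect matching of maximum weight. By Egerváry's duality theorem [19, Chapter 17], there are reals $\alpha_i,\gamma_j$ with $\alpha_i+\gamma_j\ge\log|M_0(i,j)|$ on every edge, and with equality on the matching. Put

$$U=\mathrm{diag}(e^{-\alpha_i}),\qquad V=\mathrm{diag}(e^{-\gamma_j}),\qquad M=UM_0V.$$

All entries of $M$ have modulus at most one, and those on the matching have modulus one.

Multiply the entries of $M$ by independent random signs. The expected squared modulus of the determinant is $\sum_\pi\prod_i|M(i,\pi(i))|^2\ge1$, where $\pi$ ranges over permutations. So some signing $M'$ has $|\det M'|\ge1$. Both $M$ and $M'$ have norm at most $D+T\le\Lambda$. A closed walk of length at most $2g\le\ell$ in their graph uses every edge an even number of times, since there are no short cycles. Hence Lemma 5 applies with $\beta=0$.

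It remains to see that the scaling does not blow up the error term. Let $t$ be the $\lceil\delta n\rceil$-th largest diagonal entry of $U$. Fewer than $\delta n$ diagonal entries of $U$ exceed $t$. On blue edges we have $U(i,i)V(j,j)\le1$. So an input $j$ with $V(j,j)>1/t$ has no blue edge to an output $i$ with $U(i,i)\ge t$. By (2) there are fewer than $\delta n$ such inputs.

Form $U'$ and $V'$ by replacing with zero the entries of $U$ above $t$ and the entries of $V$ above $1/t$. The matrix $F=U'E_0V'$ satisfies $\|F\|\le\|E\|\le\Lambda/\sqrt{2g}$, and it differs from $UE_0V$ by a matrix of rank at most $2\delta n$. By Lemma 5,

$$\mathrm{rk}(A+S)\ge\mathrm{rk}(M+UE_0V)\ge\mathrm{rk}(M+F)-2\delta n\ge k-6\delta n\ge(1-13\delta)n\ge(1-\epsilon)n.\qquad■$$

## 6 Conclusions

We have shown that polylogarithmically many Galois conjugates are enough to make a matrix rigid at almost full rank against two alterations per row. Three problems stand out.

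- Can the entries be rational, or lie in a finite field? We use characteristic zero twice. The conjugates let us choose $f$ after the positions are known, and Lemma 5 rests on positivity. Over $\mathbb Q$ the first tool is missing, and over a finite field we have no substitute for either.
- Can the girth assumption in Theorem 9 be removed, even for $d=3$? With three entries per row, one pivot in Lemma 6 may have to be eliminated from two other vectors. The clusters then overlap, and we no longer control the number of discarded vectors.
- How small can the loss in rank be? For a generic matrix, a dimension count shows that two alterations per row lower the rank by only $O(\sqrt n)$. An explicit matrix with a loss of $n^{1-\Omega(1)}$ would already be interesting.
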